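# Confidence Bands for a Distribution Function with Nearly the Smallest Area in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distribution-free confidence band of smallest expected area depends on the unknown distribution, and choosing the band of smallest area after seeing the data can lower the coverage probability. We show that this smallest area can nevertheless be nearly attained. Fix a confidence level and a probability measure with respect to which area is computed. We construct a band that has at least the nominal coverage for every distribution and every sample size $n\ge2$. On every sample, its area exceeds that of the best classical band for that sample by at most $C(\log n)^6/n$. The band uses the order of the observations and breaks ties at random. The constant $C$ depends only on the level, and the bound is informative only for very large $n$. Conversely, for large $n$, no valid band improves on this benchmark by more than the same order, with probability above $1-n^{-1/2}$, throughout a shrinking neighborhood of any continuous distribution. The main tool is a Brunn-Minkowski inequality that tolerates a multiscale perturbation of the underlying Gaussian law.

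KEY WORDS: Brunn-Minkowski Inequality; Oracle inequality; Sample splitting; Selective inference; Strong approximation

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from an unknown distribution function $F$, and let $F_n$ be their empirical distribution function. The classical distribution-free confidence bands all have the same form. One fixes numbers $a_i$ and $b_i$ in advance and asserts that $a_i\le F(x)\le b_i$ wherever $F_n(x)=i/n$. The Kolmogorov-Smirnov band, its weighted versions (Anderson and Darling 1952), the likelihood band of Owen (1995), and the bands of Dümbgen and Wellner (2023) differ in how they divide the width between the center and the tails.

Frey (2008) turned this choice into an optimization problem. Using the Brunn-Minkowski Inequality, he characterized the bands that minimize a weighted sum of the widths $b_i-a_i$. He also noted that, for a distribution with known bounded support, taking the weights to be the expected spacings minimizes the expected area. Those weights depend on $F$, however, so the band of smallest area is available only to someone who does not need it.

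Related optimization problems have been studied by Kendall, Marin, and Robert (2007) for Brownian motion, where the law is known, and by Freyberger and Rai (2018) for asymptotically normal estimators, where coverage is asymptotic. We know of no earlier band that has guaranteed coverage and approaches Frey's optimum uniformly over all $F$.

In this paper, we construct such a band, and we compare it with a more demanding benchmark. Fix a level and a probability measure $\mu$ for computing area. Let $A_n^*$ be the smallest area, *on the observed sample*, of any classical band of that level. We prove three results.

* There is a band, valid for every $F$, whose area is at most $A_n^*+C(\log n)^6/n$ on every sample (Theorem 3). No continuity, smoothness, or tail condition is needed. For comparison, the Kolmogorov-Smirnov band has width of order $n^{-1/2}$.
* In a local minimax sense, no valid band of any kind improves on $A_n^*$ by more than the same order (Theorem 4).
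* For ordinary area on $[0,1]$ and large $n$, each classical band is larger than the new band by a factor of order at least $\sqrt{\log\log n}$ at some continuous distribution (Theorem 5).

The difficulty is that the shape of the band must be learned at all scales without being fitted to the fluctuations that the band has to cover. We use a form of sample splitting (Cox 1975) in which the fraction set aside depends on the scale. A region that contains about $N$ observations gives up about $2\sqrt N$ of them to locate its median. The resulting picture of $F$ is crude, with errors of order $n^{-1/4}$. Our main technical result is that the loss from optimizing against this picture is only quadratic in its errors, for arbitrary weights.

In Section 2, we define the area criterion. In Section 3, we relate it to a class of Gaussian bands, and in Section 4, we prove the perturbation results. In Section 5, we construct the new band and prove its properties. In Section 6, we compare it with other bands, and in Section 7, we give our conclusions.

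## 2 An Area Criterion

Fix a coverage probability $\alpha\in(0,1)$ and a probability measure $\mu$ on $\mathbb R$. A *band* is a pair of functions $F^-\le F^+$ that depend measurably on the sample and possibly on auxiliary randomization. It is *valid* if

$$P_F\big(F^-(x)\le F(x)\le F^+(x)\text{ for all }x\big)\ge\alpha$$

for every distribution function $F$. Its *area* is $\int(F^+-F^-)\,d\mu$.

Let $U_{(1)}<\dots<U_{(n)}$ be standard uniform order statistics, with $U_{(0)}=0$ and $U_{(n+1)}=1$. Let $\mathcal B_\alpha$ be the set of pairs of sequences $0=a_0\le\dots\le a_n\le1$ and $0\le b_0\le\dots\le b_n=1$ such that

$$P\big(a_i\le U_{(i)}\text{ and }U_{(i+1)}\le b_i,\ i=0,\dots,n\big)\ge\alpha .$$

Each $(a,b)\in\mathcal B_\alpha$ gives a valid band $[a_{nF_n(x)},b_{nF_n(x)}]$, which we call *classical*. These are the bands over which Frey (2008) optimized. Our benchmark is

$$A_n^*=\min_{(a,b)\in\mathcal B_\alpha}\int\big(b_{nF_n(x)}-a_{nF_n(x)}\big)\,d\mu(x).$$

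Thus $A_n^*$ is the optimal value of Frey's criterion when the weights are the $\mu$-measures of the observed gaps.

The band that attains $A_n^*$ need not be valid. Suppose that $n=1$, that $\alpha>1/2$, and that $\mu$ and $F$ are uniform on $[0,1]$. The area is $X_1b_0+(1-X_1)(1-a_1)$, and the constraint is $b_0-a_1\ge\alpha$. The minimizer has $[a_1,b_0]=[0,\alpha]$ if $X_1>1/2$ and $[a_1,b_0]=[1-\alpha,1]$ if $X_1<1/2$. Its coverage probability is only $2\alpha-1$.

Throughout, we write

$$L=\log n,\qquad \varepsilon=L^6/\sqrt n .$$

Constants $C$, which may change from line to line, and the constants in $O(\cdot)$ depend only on $\alpha$. Except in the statements of Theorem 3 and Corollary 1, we assume that $n$ exceeds a threshold depending only on $\alpha$. An event is *overwhelming* if it has probability $1-O(n^{-2})$. Inequalities between vectors, and the addition of a scalar to a vector, are understood coordinatewise.

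## 3 A Class of Gaussian Bands

Let $\gamma$ be standard Gaussian measure, and let $\Phi$ and $\phi$ be the standard normal distribution function and density. We use the following standard facts about closed convex sets $K$.

* The quantity $\Phi^{-1}(\gamma(K))$ is concave under convex combinations of sets (Ehrhard 1983).
* It increases by at least $x$ when $K$ is replaced by its $x$-neighborhood (the Gaussian isoperimetric inequality).
* It decreases by at most $|z|$ when $K$ is translated by $z$ (the Neyman-Pearson Lemma).
* Among the translates of a box, the one centered at the origin has the largest probability under any centered Gaussian law (Anderson 1955).

We write $f(K)=-\log\gamma(K)$.

**Lemma 1.** *Let $K$ and $K'$ be closed convex sets of positive measure.*

*(a) For $0\le p\le1$, we have $\sqrt{f((1-p)K+pK')}\le(1-p)\sqrt{f(K)}+p\sqrt{f(K')}$.*

*(b) We have $\sqrt{f(K+z)}\le\sqrt{f(K)}+|z|/\sqrt2$.*

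*(c) If $K$ is an interval with $f(K)\le3L$ and $x\ge0$, then $f(K+[-x,x])\le e^{-x/(C\sqrt L)}f(K)$.*

*Proof of Lemma 1.* Put $g=-\log\Phi$, $r=\phi/\Phi$, and $u(z)=z+r(z)$. Then $g'=-r$ and $g''=ru$, so $\sqrt g$ is convex if $2g-r/u\ge0$. This last function tends to $0$ at $+\infty$ and has derivative $r(u'/u^2-1)$.

For a standard normal $Z$, the numbers $u(z)$ and $u'(z)$ are the mean and variance of $z-Z$ given $Z\le z$. A nonnegative variable with a log-concave density has coefficient of variation at most one, so the derivative is nonpositive. Hence $\sqrt g$ is convex and decreasing. Since $\sqrt{g(z)}/|z|\to1/\sqrt2$ as $z\to-\infty$, it is also $1/\sqrt2$-Lipschitz. Parts (a) and (b) now follow from the first and third facts above.

For (c), Mills' ratio gives $-g'(z)/g(z)\ge1/(C(1+\max(-z,0)))$, and $g(z)\le3L$ implies $z\ge-C\sqrt L$. Now apply the isoperimetric inequality. $\square$

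Put $n_j=n2^{-j}$. Let $J$ be the integer with $L^{11}\le n_J<2L^{11}$, and let $M=2^J$. A *clock* is a vector $0=t_0<t_1<\dots<t_M=1$.

Repeated bisection of $[0,M]$ gives $2^j$ *cells* of depth $j$. For a cell $I=[l,r]$ of depth $j<J$ with midpoint $m$, we write

$$t(I)=t_r-t_l,\qquad \pi_I=(t_m-t_l)/t(I).$$

The *splits* $\pi_I$ determine the clock. In any statement about a cell, $j$ denotes its depth.

We call a clock *regular* if $|\pi_I-1/2|\le4\sqrt L\,n_j^{-1/4}$ for all $I$. We call a clock $t'$ *close* to a regular clock $t$ if $\pi'_I-\pi_I=O(\sqrt{L/n_j})$ for all $I$. Multiplying over the ancestors of a cell and summing a geometric series, we find in these two cases that

$$2^jt(I)=1+O(\sqrt L\,n_j^{-1/4}),\qquad t'(I)/t(I)=1+O(\sqrt{L/n_j}),\qquad j\le J.\tag{1}$$

The values of a Brownian bridge $B$ on a clock can be generated from independent standard normal variables $\xi_I$ by the recursion

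$$B(t_m)=(1-\pi_I)B(t_l)+\pi_IB(t_r)+\sqrt{\pi_I(1-\pi_I)t(I)}\,\xi_I.\tag{2}$$

For a vector $c$ of half-widths, let $H_t(c)=P(|B(t_k)|\le c_k,\ k=1,\dots,M-1)$. Each $B(t_k)$ has standard deviation at most $1/2$, so the isoperimetric inequality gives

$$\Phi^{-1}(H_t(c+x))\ge\Phi^{-1}(H_t(c))+2x,\qquad x\ge0.\tag{3}$$

Given a nondecreasing map $k(\cdot):\mathbb R\to\{0,\dots,M-1\}$, define weights

$$w_k=\mu\{x:k(x)=k\}+n^{-2},\qquad k=1,\dots,M-1.\tag{4}$$

They are positive, and their sum is at most $2$. All estimates below are uniform in $k(\cdot)$. We set

$$V(t)=\min\{\langle w,c\rangle:H_t(c)\ge\alpha\}.$$

Let $t^0_k=k/M$ be the equally spaced clock. For $v>0$, let $c^v$ maximize $H_{t^0}(c)$ over $c\ge0$ subject to $\langle w,c\rangle\le v$. A maximizer exists by compactness, and it satisfies $\langle w,c^v\rangle=v$. The next lemma shows that these optimal bands are nested. Its proof combines total positivity (Karlin and Rinott 1980, 1981) with the comparison argument of Topkis (1978).

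**Lemma 2.** *The maximizer $c^v$ is unique, and $c^v\le c^{v'}$ whenever $v<v'$.*

*Proof of Lemma 2.* The density of $(|B(t^0_k)|)_k$ is proportional to $\prod_k e^{-My_k^2}\prod_k\cosh(My_ky_{k+1})$. The mixed partial derivatives of its logarithm are nonnegative. The four functions theorem (Karlin and Rinott 1980) therefore gives

$$H_{t^0}(c\wedge c')\,H_{t^0}(c\vee c')\ge H_{t^0}(c)\,H_{t^0}(c').\tag{5}$$

By Lemma 1(a), the square root of the function $v\mapsto-\log H_{t^0}(c^v)$ is convex. It is also strictly decreasing, so the function itself is strictly convex. Choose subgradients $-\lambda$ at $v$ and $-\lambda'$ at $v'$. Then $\lambda>\lambda'$.

Let $c$ and $c'$ be any maximizers for $v$ and $v'$. They minimize $-\log H_{t^0}+\lambda\langle w,\cdot\rangle$ and $-\log H_{t^0}+\lambda'\langle w,\cdot\rangle$, respectively. Compare $c$ with $c\wedge c'$ and $c'$ with $c\vee c'$, add the two inequalities, and use (5). The result is

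$$(\lambda-\lambda')\langle w,(c-c')_+\rangle\le0,$$

so $c\le c'$. Finally, all maximizers for $v$ lie between $c^{v-\delta}$ and $c^{v+\delta}$, and $\langle w,c^{v+\delta}-c^{v-\delta}\rangle=2\delta$. Letting $\delta\to0$ proves uniqueness. $\square$

The next lemma adapts the dyadic coupling of Komlós, Major, and Tusnády (1975).

**Lemma 3.** *Let $t$ be a regular clock.*

*(a) If $t'$ is close to $t$, then $V(t')=V(t)+O(\varepsilon)$.*

*(b) Suppose that $|\xi_I|\le3\sqrt L$ for all $I$ and that the splits of $t'$ satisfy*

$$\pi'_I-\pi_I=\sqrt{\frac{\pi_I(1-\pi_I)}{n\,t(I)}}\;\xi_I+O(L/n_j).\tag{6}$$

*Then, with $B$ given by (2), we have $\max_k|\sqrt n(t'_k-t_k)-B(t_k)|\le\varepsilon$.*

*Proof of Lemma 3.* (a) Run (2) for both clocks with the same $\xi_I$. With overwhelming probability, $|\xi_I|\le3\sqrt L$ and $|B(t_r)-B(t_l)|\le3\sqrt{L\,t(I)}$ for every cell. By (1), the discrepancy between the two processes at a midpoint then exceeds the larger discrepancy at the endpoints by at most

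$$O\big(\sqrt{L/n_j}\,\sqrt{L2^{-j}}\big)=O(L/\sqrt n).$$

The total discrepancy is thus $O(L^2/\sqrt n)$. By (3), a further widening by $\varepsilon$ makes up for the exceptional probability.

(b) By (6), $t'$ is close to $t$. The differences $D_k=\sqrt n(t'_k-t_k)$ satisfy

$$D_m=(1-\pi_I)D_l+\pi_ID_r+\sqrt n\,(\pi'_I-\pi_I)\,t'(I).$$

By (1) and (6), the last term differs from the last term of (2) by $O(L/\sqrt n)$. Summing over the depths completes the proof. $\square$

We now connect $V$ with $A_n^*$. By the theorem of Csörgő and Révész (1978) on the uniform quantile process, uniform order statistics and a Brownian bridge can be coupled so that, with overwhelming probability,

$$\sqrt n\,(U_{(i')}-i/n)=B(i/n)+O(L/\sqrt n),\qquad 0\le i\le n,\quad i'\in\{i,i+1\}.\tag{7}$$

**Lemma 4.** *(a) Let $t$ be a clock, let $0\le\beta\le3\alpha/4$, and let $g^-\le g^+$ be nonrandom measurable functions. If $g^-(x)\le B(t_{k(x)})\le g^+(x)$ for all $x$ with probability at least $\alpha-\beta$, then*

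$$V(t)\le\tfrac12\int(g^+-g^-)\,d\mu+O(\beta+\varepsilon).$$

*(b) Fix a sample. If $s$ is a regular clock with $s_{k(x)}\le F_n(x)\le s_{k(x)+1}$ for all $x$, then*

$$\sqrt n\,A_n^*/2=V(s)+O(\varepsilon).$$

*Proof of Lemma 4.* (a) Let $c_k\le\infty$ be half the length of the intersection of the intervals $[g^-(x),g^+(x)]$ over all $x$ with $k(x)=k$. Anderson's inequality gives $H_t(c)\ge\alpha-\beta$. Replacing each $c_k$ by $\min(c_k,2\sqrt L)$ lowers this probability by at most $2n^{-8}$. After this replacement,

$$\langle w,c\rangle\le\tfrac12\int(g^+-g^-)\,d\mu+2\sqrt L/n.$$

By (3), widening by $O(\beta+\varepsilon)$ restores the level $\alpha$.

(b) Use (7) with order statistics unrelated to the fixed sample. The mesh of $s$ is $O(L^{11}/n)$. By the modulus of continuity of $B$, we have with overwhelming probability that

$$\sqrt n\,(U_{(i')}-i/n)=B(s_k)+O(\varepsilon)\quad\text{whenever } i/n\in[s_k,s_{k+1}]\text{ and } i'\in\{i,i+1\}.\tag{8}$$

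Let $(a,b)$ attain $A_n^*$. With probability at least $\alpha$, we have $a_i\le U_{(i)}\le b_i$ for all $i$. Taking $i=nF_n(x)$ in (8) and applying (a) gives $V(s)\le\sqrt nA_n^*/2+O(\varepsilon)$.

Conversely, let $c$ attain $V(s)$, put $c_0=0$, and let $[a_i,b_i]$ be the interval with center $i/n$ and half-length

$$\big(\min\{c_k:i/n\in[s_k,s_{k+1}]\}+C\varepsilon\big)/\sqrt n .$$

If $C$ is large, (3) and (8) show that $a_i\le U_{(i)}$ and $U_{(i+1)}\le b_i$ for all $i$ with probability at least $\alpha$. Truncating the bounds to $[0,1]$ and tightening them to be monotone does not change this event. The result is a member of $\mathcal B_\alpha$ with area at most $2(V(s)+O(\varepsilon))/\sqrt n$. $\square$

## 4 Theoretical Results

A regular clock can be much further from $t^0$ than Lemma 3(a) allows, and we cannot expect $V(t)$ and $V(t^0)$ to agree to within $O(\varepsilon)$. We show that the family $\{c^v\}$ computed for $t^0$ still contains a band that is within $O(\varepsilon)$ of optimal for $t$. We first change one depth at a time.

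Let $g$ and $\xi=(\xi_i)$ be independent standard normal vectors, where $\xi$ has at most $n$ coordinates. Let the $e_i$ be vectors with disjoint supports and entries in $[0,h]$. Let $Y(g)$ and $\zeta(g)$ be linear in $g$, and let the $\eta_i$ be constants. We assume that

$$\|\zeta(g)\|\le\rho\|g\|,\qquad|\eta_i|\le\rho,$$

where $\|\cdot\|$ is the Euclidean norm. For $\theta\in[-L,1]$, define

$$P_\theta(c)=P\Big(\Big|Y(g)+\sum_i\big((1+\theta\eta_i)\xi_i+\theta\zeta_i(g)\big)e_i\Big|\le c\Big).$$

Put $\tau=1/(L+1)$, so that $\theta=0$ is the average of $\theta=1$ and $\theta=-L$ with weights $1-\tau$ and $\tau$.

**Theorem 1.** *There is a constant $C_0$ with the following property. Suppose that $\rho\le1/(C_0L^2)$, and put $\kappa=C_0h\rho^2L^{7/2}$.*

*(a) For $\theta,\theta'\in[-L,1]$, we have $P_\theta(c)\ge P_{\theta'}(c)^{1+\tau|\theta-\theta'|}-4n^{-3}$.*

*(b) If $P_0(c)\ge n^{-1/4}$ and $P_1(d)\ge n^{-1/4}$, then*

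$$\frac{P_0\big((1-\tau)d+\tau c+2\kappa\big)}{P_0(c)}\ \ge\ e^{-n^{-2}}\left(\frac{P_1(d)}{P_1(c+\kappa)}\right)^{1-\tau}.$$

When $\rho=0$, part (b) reduces to log-concavity of the coverage probability, the Gaussian counterpart of the inequality used by Frey (2008). In general, it converts a competitor $d$ under the law $P_1$ into a competitor under $P_0$, at a cost that is quadratic in $\rho$. Brunn-Minkowski inequalities with unequal variances appear in Borell (2000).

*Proof of Theorem 1.* For fixed $g$, the condition $|Y(g)+\sum_iz_ie_i|\le c$ says that each $z_i$ lies in a closed interval $K_i(c,g)$. If the condition fails at a coordinate outside all the supports, we take every interval to be empty. The set $\{(c,g,z):z\in K_i(c,g)\}$ is convex, and

$$K_i(c+\kappa,g)\supset K_i(c,g)+[-x,x],\qquad x=C_0\rho^2L^{7/2}.$$

We have $P_\theta(c)=Ee^{-f_\theta(c,g)}$, where

$$f_\theta(c,g)=\sum_if\left(\frac{K_i(c,g)-\theta\zeta_i(g)}{1+\theta\eta_i}\right).$$

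By Lemma 1(c), widening an interval with $f\le3L$ by $x$ multiplies its $f$ by at most $\omega=\exp(-C_0\rho^2L^3/C)$.

*Step 1: varying $\theta$ alone.* Outside an event of probability $n^{-3}$, all $|\zeta_i(g)|\le3\rho\sqrt L$. Fix such a $g$ and one index $i$. Let $p(\theta)$ be the conditional probability that $(1+\theta\eta_i)\xi_i+\theta\zeta_i\in K_i$, and put $\psi(\theta)=n^{-4}-\log p(\theta)$.

For $\nu=1,2$, the $\nu$th derivative in $\theta$ of the density of $(1+\theta\eta_i)\xi_i+\theta\zeta_i$, divided by that density, is at most $C\rho^\nu(L+\xi_i^2)^\nu$ in absolute value. For any event $\mathcal E$, truncation at $\xi_i^2=30L$ gives

$$E[(L+\xi_i^2)^\nu;\mathcal E]\le CL^\nu\big(P(\mathcal E)+n^{-12}\big).$$

Applying this to the event defining $p$ and to its complement, we obtain

$$|p^{(\nu)}|\le C(\rho L)^\nu\big(\min(p,1-p)+n^{-12}\big).$$

Where $\psi\le8L$, the last factor is at most $2p\min(1,\psi)$. At such points,

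$$|\psi'|\le C\rho L\psi,\qquad|\psi''|\le C\rho^2L^2\psi.\tag{9}$$

Choose $C_0$ so large that $C\rho L\le\tau/2$. If $\psi(\theta')\le4L$, Gronwall's inequality shows that $\psi<8L$ on all of $[-L,1]$ and that $\psi(\theta)\le(1+\tau|\theta-\theta'|)\psi(\theta')$. Summing over $i$ gives$$f_\theta\le(1+\tau|\theta-\theta'|)(f_{\theta'}+n^{-3})\quad\text{whenever }f_{\theta'}\le3L.$$

Values of $g$ with $f_{\theta'}>3L$ contribute at most $n^{-3}$ to the expectations involved. Part (a) follows from Jensen's inequality.

If $\psi(0)\le4L$, Taylor's formula and (9) also give

$$(1-\tau)\psi(1)+\tau\psi(-L)\le(1+C\rho^2L^3)\,\psi(0).$$

Apply this to the band $c+\kappa$ and sum over $i$. For large $C_0$, we have $\omega(1+C\rho^2L^3)\le1$. Hence, whenever $f_0(c,g)\le3L$,

$$(1-\tau)f_1(c+\kappa,g)+\tau f_{-L}(c+\kappa,g)\le f_0(c,g)+2n^{-3}.$$

Hölder's inequality now yields

$$P_1(c+\kappa)^{1-\tau}P_{-L}(c+\kappa)^\tau\ge P_0(c)-4n^{-3}.\tag{10}$$

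*Step 2: varying $\theta$ and the band together.* Take any bands $d,d'$ and any $g,g'$ with $f_1(d,g)\le3L$ and $f_{-L}(d',g')\le3L$. Write $\bar d=(1-\tau)d+\tau d'$ and $\bar g=(1-\tau)g+\tau g'$, and let

$$S_i=\frac{K_i(d,g)-\zeta_i(g)}{1+\eta_i}+[-x,x],\qquad S_i'=\frac{K_i(d',g')+L\zeta_i(g')}{1-L\eta_i}+[-x,x].$$

Since $\tau L=1-\tau$, the positive numbers $(1-\tau)(1+\eta_i)$ and $\tau(1-L\eta_i)$ sum to one. By convexity,

$$K_i(\bar d+\kappa,\bar g)\supset(1-\tau)(1+\eta_i)S_i+\tau(1-L\eta_i)S_i'+(1-\tau)\zeta_i(g-g').$$

Put $\delta=L\rho^2$, and note that

$$(1-\tau)(1+\eta_i)^2+\tau(1-L\eta_i)^2=1+L\eta_i^2\le1+\delta.$$

Lemma 1(a), Lemma 1(b), and the Cauchy-Schwarz inequality give

$$\sqrt{f(K_i(\bar d+\kappa,\bar g))}\le\sqrt{(1+\delta)\big((1-\tau)f(S_i)+\tau f(S_i')\big)}+\frac{1-\tau}{\sqrt2}\,|\zeta_i(g-g')|.$$

Now set

$$u=(1-\tau)f_1(d,g)+\tau f_{-L}(d',g'),\qquad D=\tau(1-\tau)\|g-g'\|^2/2 .$$

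Take Euclidean norms over $i$ and use $(1+\delta)\omega\le1-\delta$. This gives

$$\sqrt{f_0(\bar d+\kappa,\bar g)}\le\sqrt{(1-\delta)u}+\sqrt{\delta D}\le\sqrt{u+D}.$$

Because $\|\bar g\|^2/2+D=(1-\tau)\|g\|^2/2+\tau\|g'\|^2/2$, we conclude that

$$e^{-f_0(\bar d+\kappa,\bar g)-\|\bar g\|^2/2}\ge\big(e^{-f_1(d,g)-\|g\|^2/2}\big)^{1-\tau}\big(e^{-f_{-L}(d',g')-\|g'\|^2/2}\big)^\tau .$$

Restrict the two functions on the right to the sets where $f_1\le3L$ and $f_{-L}\le3L$. The Prékopa-Leindler inequality (see Gardner 2002) says that a pointwise inequality of this form passes to the integrals. Hence

$$P_0(\bar d+\kappa)\ge\big(P_1(d)-n^{-3}\big)_+^{1-\tau}\big(P_{-L}(d')-n^{-3}\big)_+^\tau.\tag{11}$$

*Step 3: combining the two.* Take $d'=c+\kappa$. By (a), we have $P_{-L}(d')\ge n^{-1/2}/2$. The subtracted terms in (10) and (11) therefore have relative size $O(n^{-5/2})$. Eliminating $P_{-L}(d')$ between (10) and (11) proves (b). $\square$

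We now apply Theorem 1 at every depth.

**Theorem 2.** *If $t$ is a regular clock and $v\ge V(t)+\varepsilon$, then $H_t(c^v+\varepsilon)\ge\alpha$.*

*Proof of Theorem 2.* Let $e_I$ be the tent function on the cell $I$ with height $h_j=2^{-j/2-1}$. By (2), the vector $(B(t_k))_k$ equals $\sum_Iz_Ie_I$, where $z_I=(1+\eta_I)\xi_I+\zeta_I$ and

$$1+\eta_I=\sqrt{4\pi_I(1-\pi_I)\,2^jt(I)},\qquad\zeta_I=(\pi_I-\tfrac12)\,\frac{B(t_r)-B(t_l)}{h_j}.$$

Put $\rho_j=C\sqrt L\,n_j^{-1/4}$. For large $C$, (1) gives $|\eta_I|\le\rho_j$.

The $\zeta_I$ of depth $j$ are linear functions of the $\xi$'s of smaller depth. The covariance matrix of the increments of $B$ over the cells of depth $j$ is at most $\operatorname{diag}(t(I))$. For large $C$, this linear map therefore has norm at most $\rho_j$.

Let $Q_j(c)$ be the probability that $|\sum_Iz_Ie_I|\le c$ when each $z_I$ of depth at least $j$ is replaced by $\xi_I$. Then $Q_0=H_{t^0}$ and $Q_J=H_t$. Each pair $(Q_j,Q_{j+1})$ has the form $(P_0,P_1)$, with $g$ consisting of the $\xi_I$ of depths other than $j$.

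Since $\rho_j=O(L^{-9/4})$, Theorem 1 applies. The product $h_j\rho_j^2$ does not depend on $j$, so the same $\kappa=O(L^{9/2}/\sqrt n)$ serves at every depth. In particular, $J\kappa=o(\varepsilon)$.

Because $J\le L/\log2$, we have $(1+\tau)^J\le5$ and $(1-\tau)^J\ge1/5$. Iterating Theorem 1(a) gives

$$Q_j(c)\ge Q_i(c)^5-n^{-2},\qquad0\le i,j\le J.\tag{12}$$

Let $d^{(J)}$ attain $V(t)$. By the optimality of $c^v$ and (12), we have $Q_0(c^v)\ge Q_0(d^{(J)})\ge\alpha^6$. Another use of (12) gives $Q_j(c^v)\ge\alpha^{31}$ for all $j$. Define

$$c^{(j)}=c^v+j\kappa,\qquad d^{(j)}=(1-\tau)d^{(j+1)}+\tau c^{(j)}+2\kappa\quad(j<J),$$

and let $\Delta_j=\log Q_j(d^{(j)})-\log Q_j(c^{(j)})$.

Suppose that the conclusion fails. Then $Q_J(c^{(J)})<\alpha$, so $\Delta_J\ge0$. Theorem 1(b) gives $\Delta_j\ge(1-\tau)\Delta_{j+1}-n^{-2}$, and downward induction gives $\Delta_j\ge-(J-j)n^{-2}$. At each stage this bound ensures that $Q_j(d^{(j)})\ge\alpha^{31}/2$, so the hypotheses of Theorem 1(b) continue to hold. Thus

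$$Q_0(d^{(0)})\ge e^{-Jn^{-2}}Q_0(c^v).\tag{13}$$

On the other hand, $\langle w,d^{(j)}-c^v\rangle\le(1-\tau)\langle w,d^{(j+1)}-c^v\rangle+8\kappa$. Therefore

$$\langle w,d^{(0)}-c^v\rangle\le-\varepsilon/5+8J\kappa\le-\varepsilon/6,$$

and the band $d^{(0)}+\varepsilon/12$ satisfies the constraint defining $c^v$.

By (12), $Q_0(c^v)$ lies between $\alpha^6$ and $(\alpha+n^{-2})^{1/5}$. Since $Jn^{-2}=o(\varepsilon)$, it follows from (3) and (13) that $Q_0(d^{(0)}+\varepsilon/12)>Q_0(c^v)$. This contradicts the definition of $c^v$. $\square$

## 5 An Algorithm

We now construct the band. Put $q_j=\lceil\sqrt{n_j}\,\rceil$, and let $C_1$ be a sufficiently large constant. The pivot rule in Step 2 resembles the square-root sampling rule for quicksort studied by Martínez and Roura (2001).

**Step 1:** Break ties by independent uniform variables. Assign to the cell of depth $0$ the list of all observations, in the order in which they were sampled.

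**Step 2:** For $j=0,\dots,J-1$, process each cell $I$ of depth $j$ as follows. Remove the first $2q_j-1$ entries of its list, and call their median the *pivot* of $I$. Pass the remaining entries, in order, to the left or right half of $I$ according as they are below or above the pivot. Record the fraction $\hat\pi_I$ passed to the left. If a list to be processed has fewer than $2q_j$ entries, stop and report a classical band attaining $A_n^*$.

**Step 3:** Let $\hat t$ be the vector with splits $\hat\pi_I$. Let $k(x)$ be the number of pivots that are at most $x$. Let $ns_k$ be the rank in the full sample of the $k$th smallest pivot, with $s_0=0$ and $s_M=1$. Set

$$\hat F(x)=\hat t_{k(x)}+F_n(x)-s_{k(x)}.$$

**Step 4:** Put $\hat v=\sqrt nA_n^*/2+C_1\varepsilon$. Compute $c^{\hat v}$ for the weights (4), and set $c^{\hat v}_0=0$.

**Step 5:** Report the band

$$F^\pm(x)=\hat F(x)\pm\big(c^{\hat v}_{k(x)}+C_1\varepsilon\big)/\sqrt n .$$

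The pivots alone determine the nested family $\{c^v\}$. The full sample affects the widths only through the single number $\hat v$.

We need one standard estimate. Cramér's moderate deviation theorem for bounded summands implies that

$$\Phi^{-1}\big(P(\operatorname{Bin}(N,y)\le i)\big)=\frac{i-Ny}{\sqrt{Ny(1-y)}}+O(L/\sqrt N),\tag{14}$$

uniformly for $y\in[1/4,3/4]$, $N\ge L^{10}$, and $i-Ny=O(\sqrt{NL})$. Mason and Zhou (2012) survey quantile couplings of this kind.

**Theorem 3.** *For each $\alpha\in(0,1)$ there is a constant $C$ such that, for every $n\ge2$ and every fixed probability measure $\mu$, there is a band with the following properties.*

*(a) Its coverage probability is at least $\alpha$ for every distribution function $F$.*

*(b) On every sample, its area is at most $A_n^*+C(\log n)^6/n$.*

*The band depends on the order of the observations, and it uses randomization only to break ties.*

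*Proof of Theorem 3.* For $n$ below any fixed threshold, the trivial band $[0,1]$ works if $C$ is large. For larger $n$, we use the algorithm. Part (b) is immediate, since the area is either $A_n^*$ or at most

$$2(\hat v+C_1\varepsilon)/\sqrt n=A_n^*+4C_1L^6/n .$$

For (a), write $X_i=F^{-1}(U_i)$, where the $U_i$ are independent and uniform and their order is the tie-broken order of the sample. Let $t_1<\dots<t_{M-1}$ be the $U$-values of the pivots. For the analysis only, we complete any list that runs short with fresh uniform points from the corresponding interval. The clock $t$ is then always defined.

*The joint law of the pivots and counts.* Given the pivots and counts found so far, the list of a cell $I=[l,r]$ consists of independent uniform points on $(t_l,t_r)$. Thus $\pi_I$ has the $\operatorname{Beta}(q_j,q_j)$ law, independently of all earlier pivots and counts. If $N_I$ entries remain after the removal, the number passed to the left is $\operatorname{Bin}(N_I,\pi_I)$.

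It follows that the splits of $t$ are independent, and that the counts have these successive binomial laws conditionally on all of $t$. Enlarging the probability space if necessary, we may write each count as the binomial quantile at $\Phi(\xi_I)$. Here the $\xi_I$ are independent standard normal variables that are independent of $t$.

Hoeffding's inequality gives $P(|\pi_I-1/2|>y)\le2e^{-2(2q_j-1)y^2}$. With overwhelming probability, therefore,

$$|\pi_I-1/2|\le2\sqrt L\,n_j^{-1/4}\quad\text{for all }I,\tag{15}$$

and all $|\xi_I|\le3\sqrt L$. We work on this event.

*The center of the band.* As long as $N_I\ge n_j/2$, (14) gives

$$\hat\pi_I-\pi_I=\sqrt{\pi_I(1-\pi_I)/N_I}\;\xi_I+O(L/N_I)=O(\sqrt{L/n_j}).$$

The removal at each depth changes the size of a list by a factor $1-O(n_j^{-1/2})$. Multiplying over ancestors, we find by induction on the depth that

$$N_I=n\,t(I)\big(1+O(\sqrt{L/n_j})\big)\ge n_j/2 .$$

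Hence no list runs short, and $\hat t$ satisfies (6). By Lemma 3(b),

$$\max_k|\sqrt n(\hat t_k-t_k)-B(t_k)|\le\varepsilon.\tag{16}$$

By Bernstein's inequality and a union bound over a grid, the following event is also overwhelming: for every subinterval of $[0,1]$, of length $y$ say, the fraction of the $U_i$ that it contains is

$$y+O\big(\sqrt{yL/n}+L/n\big).\tag{17}$$

Apply this to $(t_{k(x)},F(x)]$, which has length $O(L^{11}/n)$, and use (16). We obtain

$$\sqrt n\big(\hat F(x)-F(x)\big)=B(t_{k(x)})+O(\varepsilon)\quad\text{for all }x.\tag{18}$$

*The widths.* Applying (17) to the intervals $(t_l,t_r]$ shows that $s$ is close to $t$. In view of (15), $s$ is also regular. Lemma 4(b) and Lemma 3(a) give

$$\sqrt nA_n^*/2=V(s)+O(\varepsilon)=V(t)+O(\varepsilon).$$

Put $v_0=V(t)+\varepsilon$. If $C_1$ is large, then $\hat v\ge v_0$, and Lemma 2 gives $c^{\hat v}\ge c^{v_0}$.

The map $k(x)=\#\{1\le k<M:t_k\le F(x)\}$ depends on the data only through $t$. The same is therefore true of $w$, $v_0$, and $c^{v_0}$. The $\xi_I$ are independent of $t$, so Theorem 2 and (3) give, for regular $t$,

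$$P\big(|B(t_k)|\le c^{v_0}_k+2\varepsilon\text{ for all }k\ \big|\ t\big)\ge\alpha+\varepsilon/C.$$

If this event and the overwhelming events above all occur, then (18) shows that the band covers $F$, provided that $C_1$ is large. The coverage probability is thus at least $\alpha+\varepsilon/C-O(n^{-2})\ge\alpha$. $\square$

Taking expectations in Theorem 3(b) gives the comparison with the band that Frey (2008) would choose if $F$ were known.

**Corollary 1.** *Let $\mu$ be uniform on $[0,1]$, and let $n\ge2$. For every $F$ supported on $[0,1]$, the valid band of Theorem 3 has expected area at most*

$$\min_{(a,b)\in\mathcal B_\alpha}\ \sum_{i=0}^nE_F[X_{(i+1)}-X_{(i)}]\,(b_i-a_i)+C(\log n)^6/n,$$

*where $X_{(0)}=0$ and $X_{(n+1)}=1$.*

## 6 Comparisons with Other Bands

The benchmark $A_n^*$ is defined through classical bands, but it limits all valid bands. To show this, we use a Pólya tree prior (Lavine 1992) with the same parameters $q_j$ as in the algorithm.

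**Theorem 4.** *Let $F$ be continuous, let $n$ exceed a threshold depending only on $\alpha$, and let $1/n\le\beta\le\alpha/4$. For every valid band, there is a distribution $G$ with $|dG/dF-1|\le(\log n)^{-2}$ such that*

$$P_G\left(\text{area}\ \ge\ A_n^*-C\Big(\frac{(\log n)^6}{n}+\frac{\beta}{\sqrt n}\Big)\right)\ge\beta.\tag{19}$$

The choice $\beta=n^{-1/2}$ gives a remainder of the same order as in Theorem 3. The parameter $\beta$ allows for procedures that are very wide on rare samples in exchange for being narrower on the rest.

*Proof of Theorem 4.* Draw a clock $t$ with independent $\operatorname{Beta}(q_j,q_j)$ splits. Let $G$ be the piecewise linear function of $F$ that equals $t_k$ where $F=k/M$, and sample from $G$. Put $k(x)=\min(\lfloor MF(x)\rfloor,M-1)$, and let $s_k$ be the fraction of observations with $F(X_i)\le k/M$.

Call a sample *good* if $s$ is a clock whose splits are within $3\sqrt L\,n_j^{-1/4}$ of $1/2$. By (15) and (17), the sample is good with overwhelming probability.

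Fix a good sample. Let $N_I=ns(I)$, and let $N_I'$ be the count in the left half of $I$. Under the posterior distribution, the splits of $t$ are independent, with

$$\pi_I\sim\operatorname{Beta}(q_j+N_I',\ q_j+N_I-N_I').$$

Their means $\bar\pi_I$ differ from the splits of $s$ by $O(n_j^{-1/2})$. They therefore define a regular clock $\bar t$ that is close to $s$. Moreover,

$$2q_j+N_I=n\,\bar t(I)\big(1+O(\sqrt{L/n_j})\big).$$

Write each $\pi_I$ as its posterior quantile at $\Phi(\xi_I)$. Use (14) together with the identity

$$P(\operatorname{Beta}(p,q)\le y)=P(\operatorname{Bin}(p+q-1,y)\ge p).$$

We find that (6) holds, with $(\bar t,t)$ in place of $(t,t')$, whenever all $|\xi_I|\le3\sqrt L$.

Let $\bar G$ be the distribution corresponding to $\bar t$. The difference $G(x)-\bar G(x)$ is a convex combination of $t_k-\bar t_k$ for $k=k(x)$ and $k=k(x)+1$. Lemma 3(b) and the modulus of continuity of $B$ show that, with overwhelming posterior probability,

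$$\sqrt n\big(G(x)-\bar G(x)\big)=B(\bar t_{k(x)})+O(\varepsilon)\quad\text{for all }x.$$

Now condition also on any auxiliary randomization, and suppose that the band has posterior coverage at least $\alpha-2\beta$. Lemma 4(a) gives

$$V(\bar t)\le\sqrt n\cdot\text{area}/2+O(\beta+\varepsilon).$$

Lemma 3(a) and Lemma 4(b) give $V(\bar t)=\sqrt nA_n^*/2+O(\varepsilon)$. For large $C$, the event $\mathcal E$ in (19) therefore occurs.

Thus the posterior coverage is below $\alpha-2\beta$ whenever the sample is good and $\mathcal E$ fails. Averaging over the prior and using validity, we obtain

$$\alpha\le\alpha-2\beta+P(\mathcal E)+O(n^{-2}).$$

The prior probability that (15) fails is $O(n^{-2})$. Hence some $G$ satisfying (15) has $P_G(\mathcal E)\ge2\beta-O(n^{-2})\ge\beta$. By (1), this $G$ has $|dG/dF-1|=O(L^{-9/4})$, which is at most $L^{-2}$. $\square$

Our last result shows that no choice of bounds made in advance comes within a constant factor of the new band.

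**Theorem 5.** *Let $\mu$ be uniform on $[0,1]$, and let $n$ exceed a threshold depending only on $\alpha$. For every $(a,b)\in\mathcal B_\alpha$, there is a continuous $F$ on $[0,1]$ under which the expected area of this classical band is at least $\sqrt{\log\log n}/C$ times that of the band of Theorem 3.*

*Proof of Theorem 5.* Let $m=\lfloor L/5\rfloor$. For $i=1,\dots,m$, put $p_i=8^{-i}$, which is at least $n^{-1/2}$. Let $F^{(i)}$ spread mass $p_i$ uniformly on $[0,1/n]$ and the remaining mass uniformly on $[1-1/n,1]$. Between these two intervals, $nF_n$ equals a single count $K\sim\operatorname{Bin}(n,p_i)$.

In hindsight, we may restrict only $U_{(K)}$ from below and $U_{(K+1)}$ from above. Chebyshev's inequality then gives $A_n^*=O(\sqrt{K+1}/n)$. The band of Theorem 3 therefore has expected area $O(\sqrt{p_i/n})$ under $F^{(i)}$.

The given classical band has area at least $(1-2/n)(b_K-a_K)$. Suppose that $D\ge1$ and that $E(b_K-a_K)\le D\sqrt{p_i/n}$ under every $F^{(i)}$. Since $K/n\in[p_i/2,2p_i]$ with probability at least $1/2$, there are ranks $k_i$ with

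$$k_i/n\in[p_i/2,2p_i],\qquad b_{k_i}-a_{k_i}\le2D\sqrt{p_i/n}.$$

By (7), with probability at least $\alpha/2$, every $B(k_i/n)$ lies in a fixed interval of length $3D\sqrt{p_i}$. Given its values at the earlier of these times, $B(k_i/n)$ has standard deviation at least $\sqrt{p_i}/3$. Hence

$$\alpha/2\le\big(2\Phi(5D)-1\big)^m,$$

which forces $D\ge\sqrt{\log m}/C$. $\square$

## 7 Conclusions

We have shown that the area of Frey's optimal band can be attained, up to $C(\log n)^6/n$, without knowing anything about $F$. This holds even when the optimal band is chosen separately for each sample. In the local sense of Theorem 4, the same area is a lower bound for all valid bands, to the same accuracy.

The construction is not a practical recipe. We have not evaluated its constants, and the remainder becomes small relative to $n^{-1/2}$ only for very large $n$. The band depends on the order of the observations, and the measure $\mu$ must be fixed in advance. Two questions remain open: what the exact second-order term is, and whether the classical band attaining $A_n^*$ becomes valid when it is simply widened by a power of $\log n$ divided by $n$.
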